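\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\supp}{supp}

\title{A Complete Dual Method for Minimax Quadratic Programming\\ and Its Smoothed Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren and Zhang proved that a dual active set method solves a minimax quadratic program with coupled inequality constraints in finitely many steps, provided that its subproblems inherit the existence of a local minimax point. We give a dual method that needs neither this assumption nor any nondegeneracy condition. On every instance with a strongly concave inner problem, it decides whether a local minimax point exists, and it returns all isolated ones as well as one of least value. With $m$ constraints, $n_y$ inner variables and input length $L$, it takes time $\sum_{k\le n_y}\binom mk L^{O(1)}$. Suppose further that fixing $\nu$ outer variables makes the dual problem convex, and that the objective coefficients of these variables carry random noise of relative size $1/\kappa$. Then the expected time is $(O(\nu^3\kappa))^{\nu}L^{O(1)}$. This is polynomial for each fixed $\nu$, although the task is NP-hard for $\nu=1$. Under the strong exponential time hypothesis, neither of the exponents $n_y$ and $\nu$ can be reduced by a constant factor.
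\end{abstract}

\section{Introduction}
The subject of this paper is the minimax quadratic program
\begin{align}\label{P}
\left\lbrace\begin{aligned}
\min_{x\in\mathbb R^{n_x}}\max_{y\in\mathbb R^{n_y}}\quad& f(z)=\tfrac12z^TGz+c^Tz,\\
{\rm s.t.}\quad& s(z)=Dz+h\le0,
\end{aligned}\right.
\qquad z=\begin{bmatrix}x\\y\end{bmatrix},\quad
G=\begin{bmatrix}G_{11}&G_{12}\\G_{12}^T&G_{22}\end{bmatrix},\quad
D=\begin{bmatrix}A&B\end{bmatrix},
\end{align}
whose $m\ge1$ constraints restrict the inner player. Our only standing hypotheses are that $G$ is symmetric and $G_{22}\prec0$. The data are rational, $L$ is their encoding length, and time is counted in bit operations. The constant in $L^{O(1)}$ is always absolute. We put
\[
\Gamma_\emptyset=G_{11}-G_{12}G_{22}^{-1}G_{12}^T,\qquad N=\sum_{k\le n_y}\binom mk\le 2^m .
\]

Local minimax points were introduced by Jin et al.~\cite{JNJ}, and for constrained problems by Dai and Zhang~\cite{DZ}. Tsaknakis et al.~\cite{THZ} established duality and NP-hardness for coupled linear constraints. Ren and Zhang~\cite{RZ} adapted the method of Goldfarb and Idnani~\cite{GI} to Problem~\eqref{P}. Their main theorem states that, after finitely many steps, their algorithm solves the problem or detects that it has no solution. It rests on their Assumption~1: if \eqref{P} has a local minimax point, so does every problem obtained by keeping only some of the constraints with $D_iG^{-1}D_i^T<0$. As a checkable substitute they propose $DG^{-1}D^T\preceq0$, their Assumption~2. Their starting point presupposes $\Gamma_\emptyset\succ0$, and their optimality test uses linear independence and strict complementarity. Without Assumption~1 their algorithm can reject a solvable problem, as Section~\ref{s6} shows. More recently, Cipolla et al.~\cite{CSZ} gave an interior point method for stationary points of convex-concave quadratic minimax problems, which is polynomial when the constraints are uncoupled.

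The dual of \eqref{P} is a nonconvex quadratic program (QP). Convex QP is solvable in polynomial time~\cite{KTK}, but one negative eigenvalue makes global minimization NP-hard~\cite{PV}, even on a simplex~\cite{CX}. Finding a local minimizer is NP-hard in general~\cite{AZ}. For objectives that are bounded below, Kontogiannis et al.~\cite{KPP} showed that one local minimizer can be found in polynomial time if there is one negative eigenvalue, and that this is NP-hard if there are two. Hager et al.~\cite{HPRS} used the inertia of the Hessian to limit the active sets that global minimization must examine. Vavasis~\cite{V} approximated the optimal value over a polytope when the number of negative eigenvalues is fixed. In the smoothed setting of Spielman and Teng~\cite{ST}, the closest result we know is that of Kelner and Nikolova~\cite{KN}. They minimize low-rank quasi-concave functions over polytopes by bounding the number of vertices of a random projection. Our dual has a convex part of arbitrary rank and an unbounded domain. Its local minimizers need not be vertices, and they may exist when the infimum is $-\infty$.

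We improve the main theorem of \cite{RZ} in two ways (Theorem~\ref{main}). First, we remove its assumptions. Our method treats every instance in time $NL^{O(1)}$, and it finds the best local minimax point and all isolated ones. Here $N$ is also the bound on the number of major iterations that follows from the termination argument of \cite{RZ}. Second, we show that the same task takes smoothed polynomial time when a parameter $\nu\le n_x$ is fixed, however large $m$, $n_x$ and $n_y$ are. If $\Gamma_\emptyset\succ0$, one may take $\nu$ to be the number of positive eigenvalues of $DG^{-1}D^T$, so Assumption~2 of \cite{RZ} is the case $\nu=0$. The constraints are not perturbed and may be degenerate, and the perturbed instance is solved exactly.

Section~\ref{s2} identifies the local minimax points with the local minimizers of a dual QP. Section~\ref{s3} gives a basic method that handles every instance. Section~\ref{s4} presents the dual subdivision algorithm and proves the main theorem. Section~\ref{s5} contains the lower bounds, Section~\ref{s6} works through an example, and Section~\ref{s7} closes with open questions.

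\section{Optimality conditions and the dual problem}\label{s2}
Let $Y(x)=\{y:Ax+By+h\le0\}$ and $\varphi(x)=\max_{y\in Y(x)}f(x,y)$. A maximum over the empty set is $-\infty$, and $\mathbb B_\delta$ denotes a closed ball.

\begin{definition}[\cite{DZ,RZ}]\label{dlm}
A feasible point $(x^*,y^*)$ is a local minimax point if there are $\delta_0>0$ and a function $\eta\ge0$, with $\eta(\delta)\to0$ as $\delta\to0$, such that
\[
f(x^*,y)\le f(x^*,y^*)\le\max\{f(x,y'):y'\in Y(x)\cap\mathbb B_{\eta(\delta)}(y^*)\}
\]
whenever $0<\delta\le\delta_0$, $x\in\mathbb B_\delta(x^*)$ and $y\in Y(x^*)\cap\mathbb B_\delta(y^*)$.
\end{definition}

There may be infinitely many such points, so we specify the output as follows.

\begin{definition}
A complete list is a finite set of local minimax points such that every local minimax point is joined to one of them by a path of local minimax points along which $f$ is constant.
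\end{definition}

A complete list is empty exactly when no local minimax point exists. It contains every isolated local minimax point, and it attains every value that $f$ takes at a local minimax point.

To define $\nu$, write $x=(u,x')$ with $u\in\mathbb R^\nu$, let $v=(x',y)$, and partition $G$, $c$ and $D$ according to $z=(u,v)$.

\begin{definition}
The partition is a convex splitting of order $\nu$ if the $x'$-block of $\Gamma_\emptyset$ is positive definite and
\[
Q:=-D_vG_{vv}^{-1}D_v^T\succeq0 .
\]
\end{definition}

The first condition makes $G_{vv}$ nonsingular with exactly $n_y$ negative eigenvalues. Hence $\operatorname{rank}Q\le n_y$. \emph{Every instance has a convex splitting}, namely $u=x$, for which $Q=-BG_{22}^{-1}B^T$. Given a convex splitting, put
\begin{align*}
S&=G_{uu}-G_{uv}G_{vv}^{-1}G_{vu},& a&=c_u-G_{uv}G_{vv}^{-1}c_v,\\
W&=D_u-D_vG_{vv}^{-1}G_{vu},& b&=h-D_vG_{vv}^{-1}c_v .
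\end{align*}
The Lagrangian $f(z)-\lambda^Ts(z)$ is stationary in $v$ at the point
\[
z(u,\lambda)=\big(u,\;G_{vv}^{-1}(D_v^T\lambda-G_{vu}u-c_v)\big).
\]
Its value there is $\Phi(u,\lambda)+f_0$, where $f_0=-\frac12c_v^TG_{vv}^{-1}c_v$ and
\begin{align}\label{Phi}
\Phi(u,\lambda)=\tfrac12u^TSu+a^Tu-\lambda^T(Wu+b)+\tfrac12\lambda^TQ\lambda .
\end{align}
We always minimize $\Phi$ over $\mathbb R^\nu\times\mathbb R^m_+$, and we write $\psi(u)=\inf_{\lambda\ge0}\Phi(u,\lambda)$.

For a related reformulation, \cite[Proposition 2.3]{CSZ} transfers local minimizers back to the outer problem when the dual solution map is inner semicontinuous. The next lemma needs no such condition.

\begin{lemma}\label{lpsi}
A point $(u^*,\lambda^*)$ is a local minimizer of $\Phi$ if and only if $\lambda^*$ minimizes $\Phi(u^*,\cdot)$ and $u^*$ is a local minimizer of $\psi$.
\end{lemma}

\begin{proof}
Sufficiency follows from $\Phi\ge\psi$. Let $(u^*,\lambda^*)$ be a local minimizer, with value $\Phi^*$. By convexity, $\lambda^*$ minimizes $\Phi(u^*,\cdot)$, and any other minimizer $\lambda'$ satisfies $Q\lambda'=Q\lambda^*$. For small $t>0$, the point $(u^*,\lambda^*+t(\lambda'-\lambda^*))$ has value $\Phi^*$ and is therefore also a local minimizer. Since $\nabla_u\Phi$ vanishes there, $W^T\lambda'=W^T\lambda^*$. Equality of the values then gives $b^T\lambda'=b^T\lambda^*$.

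Let $\pi(\lambda)=(Q^{1/2}\lambda,W^T\lambda,b^T\lambda)$ and $X=\pi(\mathbb R^m_+)$, a closed convex cone. Then $\Phi(u,\lambda)=\tilde\Phi(u,\pi(\lambda))$, where $\tilde\Phi$ is continuous and is convex in its second argument. We have just shown that $p^*=\pi(\lambda^*)$ is the only minimizer of $\tilde\Phi(u^*,\cdot)$ on $X$.

By Hoffman's error bound~\cite{H}, every $p\in X$ equals $\pi(\lambda)$ for some $\lambda\ge0$ with $\|\lambda-\lambda^*\|\le C\|p-p^*\|$, where $C$ does not depend on $p$. Hence there is $\delta>0$ with $\tilde\Phi\ge\Phi^*$ on $\mathbb B_\delta(u^*)\times(X\cap\mathbb B_\delta(p^*))$. On the compact set $\{p\in X:\|p-p^*\|=\delta\}$, the inequality $\tilde\Phi(u,p)>\tilde\Phi(u,p^*)$ holds for $u=u^*$, and so for all $u$ near $u^*$. By convexity it extends to all $p\in X$ outside the ball. Thus $\psi(u)\ge\Phi^*$ near $u^*$.
\end{proof}

\begin{theorem}\label{tdual}
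The local minimax points of Problem~\eqref{P} are exactly the points $z(u,\lambda)$ for which $(u,\lambda)$ is a local minimizer of $\Phi$. At these points $f=\Phi+f_0$.
\end{theorem}

\begin{proof}
First let $u=x$. Duality for the inner QP gives $\varphi=\psi+f_0$, both sides being $-\infty$ when $Y(x)=\emptyset$. If $Y(x)\ne\emptyset$, then $\psi(x)$ is attained, and each minimizer $\lambda$ gives $z(x,\lambda)=(x,y(x))$, where $y(x)$ is the unique inner maximizer. By the inner optimality conditions, the graph of $y(\cdot)$ is a finite union of polyhedra, so $y(\cdot)$ is continuous on its domain.

If $(x^*,y^*)$ is a local minimax point, then $y^*=y(x^*)$ by concavity, and $\varphi(x)\ge\varphi(x^*)$ near $x^*$. Conversely, let $x^*$ be a local minimizer of $\varphi$ with finite value. Then $Y(x)\ne\emptyset$ near $x^*$, and Definition~\ref{dlm} holds at $(x^*,y(x^*))$ with $\eta(\delta)=\max_{x\in\mathbb B_\delta(x^*)}\|y(x)-y(x^*)\|$. Lemma~\ref{lpsi} now proves the claim for $u=x$.

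For a general splitting, let $\Phi_0(x,\lambda)=\max_y\{f(z)-\lambda^Ts(z)\}$ be the dual function just considered. Its Hessian in $x$ is $\Gamma_\emptyset$, so it is strictly convex in $x'$. Minimization over $x'$ yields $\Phi+f_0$, and the minimizer is the $x'$-part of $z(u,\lambda)$, which is affine in $(u,\lambda)$. The local minimizers of $\Phi_0$ and $\Phi$ therefore correspond.
\end{proof}

If $\varphi$ is bounded below, then $\Phi$ attains its infimum~\cite{FW}. In that case the best member of a complete list is a global minimax point. We next show that $\nu$ can be much smaller than $n_x$.

\begin{proposition}\label{pnu}
In each of the following cases, a linear change of $x$ that is computable in polynomial time produces a convex splitting of order $\nu$:
\begin{enumerate}
\item $\Gamma_\emptyset\succ0$, and $\nu$ is the number of positive eigenvalues of $DG^{-1}D^T$;
\item $G_{11}\succ0$ and $\nu=\operatorname{rank}A$, which is at most the number of constraints that involve $x$.
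\end{enumerate}
\end{proposition}

\begin{proof}
In the first case, let $H_0=\left[\begin{smallmatrix}\Gamma_\emptyset&-W_0^T\\-W_0&Q_0\end{smallmatrix}\right]$ be the Hessian of $\Phi_0$. The Schur complement of $\Gamma_\emptyset$ in $H_0$ is $-DG^{-1}D^T$, so $H_0$ has $\nu$ negative eigenvalues. Let $V$ be a subspace of $\mathbb R^{n_x}$. Since $Q_0\succeq0$, the form $H_0$ is nonnegative on $V\times\mathbb R^m$ exactly when $V\subseteq V_0=\{x:W_0x\in\operatorname{range}Q_0\}$ and $\Gamma_\emptyset-W_0^TQ_0^\dagger W_0$ is nonnegative on $V$.

Diagonalize the latter form on $V_0$ by a rational congruence, and let $V$ be spanned by the basis vectors with nonnegative value. Then $V\times\mathbb R^m$ is maximal under inclusion among the subspaces on which $H_0$ is nonnegative. Every such subspace has codimension equal to the number of negative eigenvalues, which is $\nu$. Choose coordinates with $V=\{u=0\}$. Then $Q$ is a Schur complement in a positive semidefinite matrix, so $Q\succeq0$.

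In the second case $\Gamma_\emptyset\succeq G_{11}\succ0$. Choose coordinates with $\ker A=\{u=0\}$. Then $D_v=[\,0\ \ B\,]$, and the $y$-block of $G_{vv}^{-1}$ is $(G_{22}-G_{yx'}G_{x'x'}^{-1}G_{x'y})^{-1}\prec0$.
\end{proof}

Finally, we recall the optimality conditions for $\Phi$. Write
\[
\xi=(u,\lambda),\qquad g(\xi)=\nabla_\lambda\Phi(\xi)=Q\lambda-Wu-b=-s(z(\xi)),\qquad
H=\begin{bmatrix}S&-W^T\\-W&Q\end{bmatrix}.
\]
A point $\xi$ is a KKT point if $Su+a=W^T\lambda$ and $0\le\lambda\perp g(\xi)\ge0$. Its \emph{pattern} is the pair $(\alpha,E)$, where $\alpha=\supp\lambda$ and $E=\{i:g_i(\xi)=0\}\supseteq\alpha$. For a vector in $\mathbb R^\nu\times\mathbb R^m$, a subscript $i\in[m]=\{1,\dots,m\}$ refers to its second part. By the theorem of Majthay~\cite{Maj} and Contesse~\cite{Con}, a KKT point is a local minimizer if and only if $\eta^TH\eta\ge0$ on the critical cone
\begin{align}\label{cone}
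\mathcal C(\alpha,E)=\{\eta:\ \eta_i\ge0\ (i\in E\setminus\alpha),\ \ \eta_i=0\ (i\notin E)\}.
\end{align}
In particular, local minimality depends only on the pattern. It implies $H_\alpha\succeq0$, where $H_\alpha$ is the principal submatrix of $H$ for $u$ and $\lambda_\alpha$.

\section{Basic method}\label{s3}
In a degenerate instance the KKT points may form continua, and the test on \eqref{cone} is a copositivity problem. The method below chooses finitely many candidates and shares the work of testing them.

Call $\gamma\subseteq[m]$ \emph{independent} if the columns of $Q$ indexed by $\gamma$ are linearly independent. There are at most $N$ independent sets. Let $\bar\gamma$ be the set of indices $i$ for which the affine function $g_i$ is a linear combination of the functions $g_j$, $j\in\gamma$. Define
\[
\Pi_\gamma=\{\xi:\ Su+a=W^T\lambda,\ \lambda\ge0,\ g(\xi)\ge0,\ \supp\lambda\subseteq\bar\gamma,\ g_\gamma(\xi)=0\}.
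\]
This polyhedron consists of KKT points. The function $\Phi$ is constant on it, because $\nabla\Phi(\xi)^T(\xi'-\xi)=0$ for all $\xi,\xi'\in\Pi_\gamma$. If $\Pi_\gamma\ne\emptyset$, linear programming gives a point $\xi_\gamma\in\Pi_\gamma$ at which each $\lambda_i$ and each $g_i$ is positive unless it vanishes on all of $\Pi_\gamma$.

\begin{algorithm}\label{A1} Basic method:
\begin{enumerate}
\item[Step 0] Compute $\xi_\gamma$ for every independent $\gamma$ with $\Pi_\gamma\neq\emptyset$. For each pattern that occurs, keep one of these points as a candidate.
\item[Step 1] Treat each candidate $\xi$, with pattern $(\alpha,E)$, as follows. Discard it if $H_\alpha\not\succeq0$. Otherwise choose a maximal independent set $\beta\subseteq\alpha$, and run through the independent sets $\gamma$ with $\beta\subseteq\gamma\subseteq\beta\cup(E\setminus\alpha)$. End the run and discard $\xi$ as soon as
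\begin{enumerate}
\item the pattern of $\xi_\gamma$ differs from $(\alpha,E)$, or
\item $H_\gamma\succeq0$ and, for some $j\in E\setminus(\alpha\cup\gamma)$,
\begin{align}\label{test}
\inf\{\eta^TH\eta:\ \eta_j=1,\ \ \eta_i\ge0\ (i\in\gamma\setminus\beta),\ \ \eta_i=0\ (i\notin\gamma\cup\{j\})\}<0 .
\end{align}
\end{enumerate}
\item[Step 2] Return $z(\xi)$ for all remaining candidates $\xi$.
\end{enumerate}
\end{algorithm}

The program in \eqref{test} is convex, since $H_\gamma\succeq0$. We call two local minimizers \emph{joined} if they are connected by a path of local minimizers along which $\Phi$ is constant. The next lemma shows in particular that $\xi_\gamma$ exists in Step~1.

\begin{lemma}\label{lcand}
Let $\xi$ be a KKT point with pattern $(\alpha,E)$ and $H_\alpha\succeq0$, and let $\beta$ be a maximal independent subset of $\alpha$.
\begin{enumerate}
\item For each $i\in\alpha\setminus\beta$ there is a vector $(0,\mu)\in\ker H$ with $\mu_i=1$ and $\supp\mu\subseteq\beta\cup\{i\}$.
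\item The point $\xi$ lies in $\Pi_\gamma$ for every independent $\gamma$ with $\beta\subseteq\gamma\subseteq E$.
\item If $\xi$ is a local minimizer, it is joined to $\xi_\gamma$ for every such $\gamma$, and to every KKT point with pattern $(\alpha,E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By maximality of $\beta$ there is $\mu$ with $\mu_i=1$, $\supp\mu\subseteq\beta\cup\{i\}$ and $Q\mu=0$. The form $H_\alpha\succeq0$ vanishes at $(0,\mu)$, which forces $W^T\mu=0$. This proves the first claim. It follows that the affine function $\mu^Tg$ is constant, and it vanishes at $\xi$. Hence $\alpha\subseteq\bar\beta\subseteq\bar\gamma$, which proves the second claim.

On the segment from $\xi$ to $\xi_\gamma$, the function $\Phi$ is constant, and all points except possibly $\xi$ have the pattern of $\xi_\gamma$. The points close to $\xi$ are local minimizers, and hence all of them are. A segment between two KKT points with the same pattern consists of KKT points with that pattern, and $\Phi$ is constant on it as well.
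\end{proof}

The next proof uses a minimal support argument in the manner of Cottle et al.~\cite{CHL}.

\begin{lemma}\label{ltest}
Under the hypotheses of Lemma~\ref{lcand}, $\xi$ fails to be a local minimizer if and only if condition (b) of Step~1 holds for some independent $\gamma$ with $\beta\subseteq\gamma\subseteq\beta\cup(E\setminus\alpha)$.
\end{lemma}

\begin{proof}
The feasible points of \eqref{test} lie in $\mathcal C(\alpha,E)$, which gives sufficiency. Suppose that $\xi$ is not a local minimizer. Subtracting kernel vectors from Lemma~\ref{lcand}, we find $\eta$ with $\eta^TH\eta<0$ in the cone
\[
\mathcal C'=\{\eta\in\mathcal C(\alpha,E):\eta_i=0\ (i\in\alpha\setminus\beta)\}.
\]
Choose it so that $K=\{i\in E\setminus\alpha:\eta_i>0\}$ is minimal under inclusion. Since $H_\alpha\succeq0$, the set $K$ is nonempty. Fix $j\in K$, scale $\eta$ so that $\eta_j=1$, and let $\gamma=\beta\cup(K\setminus\{j\})$. Then \eqref{test} holds.

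Let $\zeta$ satisfy $\zeta_i=0$ for $i\notin\gamma$. We claim that
\begin{align}\label{claim}
\zeta^TH\zeta\le0\ \text{ and }\ \eta^TH\zeta\le0\quad\Longrightarrow\quad\zeta_i\ge0\ \text{ for all }i\in K\setminus\{j\}.
\end{align}
Indeed, the form is negative at $\eta+t\zeta$ for all $t\ge0$. If the conclusion failed, we could increase $t$ until an entry in $K$ first vanished, contrary to minimality.

Suppose that $H_\gamma\not\succeq0$. Take such a $\zeta$ with $\zeta^TH\zeta<0$, and choose its sign so that $\eta^TH\zeta\le0$. By \eqref{claim} we have $\zeta\in\mathcal C'$, which again contradicts minimality. Thus $H_\gamma\succeq0$.

Finally, suppose that $Q\mu=0$ for some $\mu\ne0$ supported on $\gamma$. Since $H_\gamma\succeq0$, we obtain $(0,\mu)\in\ker H$ as before. Applying \eqref{claim} to $\pm(0,\mu)$ gives $\supp\mu\subseteq\beta$, which is impossible. Hence $\gamma$ is independent.
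\end{proof}

\begin{theorem}\label{tbasic}
Algorithm~\ref{A1} returns a complete list in time $NL^{O(1)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{ltest}, the remaining candidates are local minimizers. By Lemma~\ref{lcand}, every local minimizer is joined to a candidate. A candidate that is a local minimizer can be discarded only by condition (a). It then lies in $\Pi_\gamma$ and is joined to the candidate with the pattern of $\xi_\gamma$, which has strictly more positive entries in $(\lambda,g)$. This can happen at most $m$ times in succession. Every local minimizer is therefore joined to a remaining candidate, and Theorem~\ref{tdual} shows that the list is complete.

In the run for a candidate $\xi$, every set $\gamma$ visited, except possibly the last, has $\xi_\gamma$ of the same pattern as $\xi$. Different candidates have different patterns, so all runs together visit at most $2N$ sets. Subsets of independent sets are independent, so depth-first search lists the required sets with polynomial delay. Each visit takes polynomial time~\cite{KTK}.
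\end{proof}

\section{Dual subdivision algorithm}\label{s4}
We now replace the search over active sets by a search in $\mathbb R^\nu$. Let $\rho>0$ be a bound on the absolute values of the entries of $S$ and $a$. Dividing $f$ by $\rho$ divides $S$ and $a$ by $\rho$. We assume in this section that this has been done, so that their entries lie in $[-1,1]$.

Let $M=Q+WW^T$. For $w\in\mathbb R^\nu$ consider the convex program
\begin{align}\label{Cw}
\min_{\lambda\ge0}\ \tfrac12\lambda^TM\lambda-\lambda^T(Ww+b).
\end{align}
It is the dual of the problem of projecting $(w,0)$ onto the polyhedron
\[
Z=\{(u,p):Wu+Q^{1/2}p+b\le0\}.
\]
It can thus be solved by the method of \cite{GI}; for the time bounds we use \cite{KTK}. If $Z=\emptyset$, then \eqref{Cw} is unbounded for all $w$. In this case $\Phi$ has no KKT point, because a KKT point would give $(u,-Q^{1/2}\lambda)\in Z$.

If $Z\neq\emptyset$, then \eqref{Cw} has a solution $\lambda$ for every $w$, and the $u$-part of the projection is $U(w)=w-W^T\lambda$. Define
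\begin{align}\label{F}
F(w)=SU(w)+a-(w-U(w)).
\end{align}
The passage from $u$ to $w$ is Minty's parametrization~\cite{Min} of a monotone relation. Two of its features matter here: $U$ does not depend on $S$ or $a$, and the Lipschitz bound below does not depend on the constraints.

\begin{lemma}\label{lF}
Let $Z\ne\emptyset$.
\begin{enumerate}
\item If $\lambda$ solves \eqref{Cw}, then $\lambda$ minimizes $\Phi(U(w),\cdot)$ and $\nabla_u\Phi(U(w),\lambda)=F(w)$.
\item The KKT points of $\Phi$ are exactly the pairs $(U(w),\lambda)$ in which $F(w)=0$ and $\lambda$ solves \eqref{Cw}.
\item For all $w$ and $w'$, $\|F(w)-F(w')\|_\infty\le2\nu^2\|w-w'\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The optimality condition of \eqref{Cw} is $0\le\lambda\perp M\lambda-Ww-b\ge0$, and $M\lambda-Ww-b=g(w-W^T\lambda,\lambda)$. This proves the first claim. It also proves the second, once a KKT point $(u,\lambda)$ is assigned the parameter $w=u+W^T\lambda$.

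A projection onto a closed convex set and its complement are both nonexpansive, and hence so are $U$ and $w\mapsto w-U(w)$. Since $\|S\|_2\le\nu$, the map $F$ is $(\nu+1)$-Lipschitz in the Euclidean norm. Finally, $(\nu+1)\sqrt\nu\le2\nu^2$.
\end{proof}

We use the critical regions of parametric programming~\cite{BMDP}. For $\beta\subseteq[m]$ with $M_{\beta\beta}\succ0$, including $\beta=\emptyset$, let $\lambda^\beta(w)$ equal $M_{\beta\beta}^{-1}(W_\beta w+b_\beta)$ on $\beta$ and zero elsewhere. This vector solves \eqref{Cw} on the polyhedron
\[
\mathcal R_\beta=\{w:\ \lambda^\beta_i(w)\ge0\ (i\in\beta),\ \ (M\lambda^\beta(w)-Ww-b)_i\ge0\ (i\notin\beta)\}.
\]
A region containing a given $w$ is found from any solution $\lambda^\circ$ of \eqref{Cw}: let $\beta$ be the support of a basic solution of $M\lambda=M\lambda^\circ$, $\lambda\ge0$, $\supp\lambda\subseteq\supp\lambda^\circ$. For rational $w$ this takes polynomial time.

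On $\mathcal R_\beta$ the map $U$ is affine, with matrix $J_\beta=I-W_\beta^TM_{\beta\beta}^{-1}W_\beta$. There $F$ agrees with an affine map $F_\beta$, with matrix $(S+I)J_\beta-I$. A solvable rational system of linear inequalities has a solution of polynomial size~\cite[Chapter 10]{Sch}. We can therefore compute from $L$ an integer $T=L^{O(1)}$ such that every nonempty set $\{w\in\mathcal R_\beta:F_\beta(w)=0\}$ meets the box $[-2^T,2^T]^\nu$.

A \emph{cube} of radius $r$ is a closed $\ell_\infty$-ball, and its \emph{double} is the concentric cube of radius $2r$.

\begin{algorithm}\label{A2} Dual subdivision algorithm:
\begin{enumerate}
\item[Step 0] If \eqref{Cw} is unbounded for $w=0$, return the empty list. If $\nu=0$, return $z(\lambda)$ for a solution $\lambda$ of \eqref{Cw}. Otherwise let $\Omega_0=[-1,1]^\nu$ and $\Omega_j=\{w:2^{j-1}\le\|w\|_\infty\le2^j\}$ for $1\le j\le T$. Tile each $\Omega_j$ with cubes of radius $2^{j-2}$, said to be of type $(j,0)$.
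\item[Step 1] While an untreated cube exists, take one. Let $(j,t)$ be its type, $w$ its center and $r=2^{j-2-t}$ its radius. Solve \eqref{Cw} to obtain $F(w)$ and a set $\beta$ with $w\in\mathcal R_\beta$.
\begin{enumerate}
\item If $\|F(w)\|_\infty>2\nu^2r$, discard the cube.
\item Otherwise, if the double of the cube lies in $\mathcal R_\beta$, solve $F_\beta=0$. If there are infinitely many solutions, go to Step~3. If there is exactly one solution $w^*$, it lies in the cube, and
\begin{align}\label{soc}
J_\beta\text{ is nonsingular},\qquad S+I-J_\beta^{-1}\succeq0,
\end{align}
then record $z(U(w^*),\lambda^\beta(w^*))$.
\item If neither (a) nor (b) applies and $t<2m$, divide the cube into $2^\nu$ cubes of type $(j,t+1)$. If neither applies and $t=2m$, go to Step~3.
\end{enumerate}
\item[Step 2] Return the recorded points and stop.
\item[Step 3] Run Algorithm~\ref{A1} and return its output.
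\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lsoc}
Let $F(w^*)=0$ and $w^*\in\operatorname{int}\mathcal R_\beta$. If \eqref{soc} holds, then all KKT points with parameter $w^*$ are local minimizers of $\Phi$. Otherwise none of them is.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lpsi} and~\ref{lF}, we must decide whether $u^*=U(w^*)$ is a local minimizer of $\psi$.

Suppose that $J_\beta d=0$ for some $d\ne0$. For small $\epsilon>0$ we have $U(w^*+\epsilon d)=u^*$, so $\lambda^\beta(w^*+\epsilon d)$ minimizes $\Phi(u^*,\cdot)$. At this pair $\nabla_u\Phi=F(w^*+\epsilon d)=-\epsilon d\ne0$. By Lemma~\ref{lpsi}, $u^*$ is not a local minimizer of $\psi$.

Suppose that $J_\beta$ is nonsingular. Then $U$ has an affine local inverse $w(u)$, and $\psi(u)=\Phi(u,\lambda^\beta(w(u)))$ is quadratic near $u^*$. Since $g_\beta=0$ at these points, $\nabla\psi(u)=F_\beta(w(u))$. This gradient vanishes at $u^*$, and the Hessian is $S+I-J_\beta^{-1}$.
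\end{proof}

\begin{theorem}\label{tcorrect}
On every instance, Algorithm~\ref{A2} terminates and returns a complete list.
\end{theorem}

\begin{proof}
There are finitely many cubes, so the algorithm terminates. Step~0 is correct: the case $Z=\emptyset$ was settled above, and for $\nu=0$ the convex program \eqref{Cw} is the minimization of $\Phi$ itself. Step~3 is correct by Theorem~\ref{tbasic}.

Suppose that the algorithm stops in Step~2. By Lemma~\ref{lF}, a cube discarded in (a) contains no zero of $F$. Each zero in $[-2^T,2^T]^\nu$ therefore lies in a cube treated in (b), and it is the only zero in the double of that cube. So it is an isolated zero, and it is interior to $\mathcal R_\beta$.

Every nonempty polyhedron $\{w\in\mathcal R_\beta:F_\beta(w)=0\}$ contains such an isolated zero, by the choice of $T$, and is thus a single point. The regions cover $\mathbb R^\nu$, so $F$ has no zeros outside the box. Lemma~\ref{lsoc} shows that every zero is classified correctly. The KKT points with a given parameter form a convex set on which $\Phi$ is constant, so one of them suffices. Theorem~\ref{tdual} completes the proof.
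\end{proof}

To bound the running time, we use a discrete form of the bounded density model of Beier and V\"ocking~\cite{BV}. It is stated for the data before scaling.

\begin{definition}\label{dsmooth}
Let $\kappa\ge1$. A random instance with a given convex splitting and a given rational $\rho>0$ is $\kappa$-smooth if the following conditions hold.
\begin{enumerate}
\item All data except $G_{uu}$ and $c_u$ are fixed. Every realization, together with $\rho$, has encoding length at most $L$.
\item The entries $S_{ij}$ ($i\le j$) and $a_i$ are independent and lie in $[-\rho,\rho]$.
\item For every $\ell\ge4^{-m}$, each of these entries lies in any given interval of length $\rho\ell$ with probability at most $\kappa\ell$.
\end{enumerate}
\end{definition}

For example, start from an arbitrary instance. Add to each entry of $c_u$, and symmetrically to each entry of $G_{uu}$, an independent uniform element of
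\begin{align}\label{grid}
\{\sigma i/4^m:\ i=1,\dots,4^m\}.
\end{align}
The same numbers are then added to $a$ and $S$, while $W$, $b$ and $Q$ do not change. The result is $\kappa$-smooth with $\kappa=2\rho/\sigma$, for any $\rho\ge\sigma$ that bounds the perturbed entries of $S$ and $a$.

The cubes far from the origin are large, but the noise in $SU(w)$ is proportionally large there. This is why the next bound does not depend on $j$.

\begin{lemma}\label{lprob}
Consider a $\kappa$-smooth instance with $\nu\ge1$ and $Z\ne\emptyset$. For any fixed cube of type $(j,t)$, where $t\le2m$, with center $w$ and radius $r$,
\[
\Pr\big[\|F(w)\|_\infty\le2\nu^2r\big]\le(12\nu^3\kappa\,2^{-t})^\nu .
\]
\end{lemma}

\begin{proof}
We may assume that $2^t\ge2\nu^2$, since otherwise the bound exceeds one. Then $2\nu^2r\le2^{j-2}$. We may also assume that the event occurs for some realization. The vector $u=U(w)$ and the number $\omega=\max\{1,\|u\|_\infty\}$ are not random. For such a realization, the identity $w=(S+I)u+a-F(w)$ gives
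\[
\|w\|_\infty\le(\nu+2)\omega+2^{j-2}.
\]
If $j\ge1$, then $\|w\|_\infty\ge2^{j-1}$, and so $\omega\ge2^{j-2}/(3\nu)$. This inequality also holds for $j=0$, because $\omega\geq1$. Consequently
\[
4\nu^2r/\omega\le\ell:=12\nu^32^{-t},\qquad\text{and}\qquad\ell\ge4^{-m}.
\]

If $\omega=1$, condition on $S$. The event then confines each $a_i$ to an interval of length $\ell$. If $\omega=|u_k|>1$, condition on $a$ and on the entries of $S$ outside row and column $k$. For $i\ne k$, the only remaining random entry in $F_i(w)$ is $S_{ik}$, and its coefficient is $u_k$. The event thus confines each $S_{ik}$ to an interval of length $\ell$. Once these entries are fixed as well, $F_k(w)$ confines $S_{kk}$ in the same way. In both cases the probability is at most $(\kappa\ell)^\nu$.
\end{proof}

\begin{theorem}\label{tsmooth}
On a $\kappa$-smooth instance with $\nu\ge1$, Step~1 of Algorithm~\ref{A2} solves at most $3m(T+1)(96\nu^3\kappa)^\nu$ convex programs in expectation. The expected running time of the whole algorithm is $(96\nu^3\kappa)^\nu L^{O(1)}$.
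\end{theorem}

\begin{proof}
Assume that $Z\neq\emptyset$, and let $\Theta=(48\nu^3\kappa)^\nu$. The possible cubes of type $(j,t)$ belong to a fixed grid on $[-2^j,2^j]^\nu$ with $2^{t+2}$ cubes along each axis. By Lemma~\ref{lprob}, the expected number of them that survive test (a) is at most
\[
2^{(t+2)\nu}(12\nu^3\kappa\,2^{-t})^\nu=\Theta .
\]
Only surviving cubes are divided. The expected number of treated cubes is therefore at most $(T+1)(4^\nu+2m2^\nu\Theta)$, which gives the first claim. The coordinates of the centers have $O(T+m)$ bits, so each cube takes time $L^{O(1)}$. It remains to bound the probability of reaching Step~3.

\textbf{Case 1:} Step~3 is reached from (c). Then some surviving cube of a type $(j,2m)$ has its center in a region $\mathcal R_\beta$ that does not contain its double. The double thus meets the hyperplane of a nonconstant inequality defining $\mathcal R_\beta$. There are at most $m2^m$ such hyperplanes, and they are not random.

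Fix one of them, $\{w:n^Tw=n_0\}$, and let $|n_k|=\|n\|_\infty$. If it meets the double of a cube with center $w$ and radius $r$, then $|n^Tw-n_0|\le2r\nu|n_k|$. The centers are spaced $2r$ apart. Hence this holds for at most $2\nu+1$ of the $2^{2m+2}$ cubes in each row parallel to axis $k$, that is, for a fraction at most $\nu4^{-m}$ of the grid. By Lemma~\ref{lprob} and a union bound, Case~1 has probability at most
\[
(T+1)\cdot m2^m\cdot\nu4^{-m}\cdot\Theta=(T+1)m\nu\,\Theta\,2^{-m}.
\]

\textbf{Case 2:} Step~3 is reached from (b). Fix $\beta$ and condition on $S$. If $(S+I)J_\beta-I$ is singular, then $F_\beta=0$ is solvable only when $a$ lies in a fixed affine hyperplane. This determines one entry of $a$ from the others, so it has probability at most $\kappa4^{-m}$. Summing over $\beta$, we see that Case~2 has probability at most $\kappa2^{-m}$.

By Theorem~\ref{tbasic}, Step~3 takes time at most $2^mL^{O(1)}$. Its contribution to the expected time is therefore $\Theta L^{O(1)}$.
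\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
There is a deterministic algorithm that computes a complete list for every rational instance of Problem~\eqref{P} with $G_{22}\prec0$. In particular, it either reports correctly that no local minimax point exists, or returns one of least value together with all isolated ones. Moreover:
\begin{enumerate}
\item Its running time is always at most $\sum_{k\le n_y}\binom mk L^{O(1)}$.
\item On a $\kappa$-smooth instance with a convex splitting of order $\nu\ge1$, its expected running time is at most $(96\nu^3\kappa)^\nu L^{O(1)}$.
\item If $\Gamma_\emptyset\succ0$ and $DG^{-1}D^T\preceq0$, its running time is $L^{O(1)}$, with no perturbation.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the splitting of order zero if it is convex, which is the case in statement~3. Otherwise use the given splitting, or $u=x$ if none is given. Run Algorithms~\ref{A1} and~\ref{A2} alternately, one operation at a time, and stop when either of them stops. The claims follow from Theorems~\ref{tbasic}, \ref{tcorrect} and~\ref{tsmooth}, and from Step~0 of Algorithm~\ref{A2} when $\nu=0$.
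\end{proof}

\section{Lower bounds}\label{s5}
Every function of the form \eqref{Phi} with a rational $Q\succeq0$ comes from a minimax problem with $u=x$. Indeed, write $Q=BP^{-1}B^T$ with $B$ rational and $P$ a positive rational diagonal matrix, and take
\begin{align}\label{real}
f=\tfrac12x^TSx+a^Tx-\tfrac12y^TPy,\qquad Wx+By+b\le0 .
\end{align}
We first note that the perturbation in Theorem~\ref{main} cannot be omitted unless $\mathrm P=\mathrm{NP}$.

\begin{proposition}
Computing a complete list is NP-hard, even when $n_x=1$ and $\varphi$ is bounded below.
\end{proposition}

\begin{proof}
Let $e$ be the all-ones vector. By \cite[Theorem 1]{CX}, it is NP-hard to compare $\vartheta=\min\{\lambda^T\hat Q\lambda:\lambda\ge0,\ e^T\lambda=1\}$ with a given rational number, for rational symmetric $\hat Q$ with one negative eigenvalue. Rational elimination gives $\hat Q=Q_1-\delta WW^T$, with $Q_1\succeq0$, $\delta>0$ and $W$ a single column. Choose $\tau\geq0$ so that $\hat Q+\tau ee^T$ has positive entries, and set $S=1/\delta$, $a=0$, $b=e$ and $Q=Q_1+\tau ee^T$. Then
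\[
\min\Phi=\min_{\lambda\ge0}\big\{\tfrac12\lambda^T(\hat Q+\tau ee^T)\lambda-e^T\lambda\big\}=-\frac1{2(\vartheta+\tau)} .
\]
This number is the least value of $f$ on a complete list for \eqref{real}.
\end{proof}

We use the strong exponential time hypothesis (SETH)~\cite{IP} in its randomized form: for every $\epsilon>0$ there is $q$ such that no bounded-error algorithm decides $q$-SAT on $n$ variables in time $O(2^{(1-\epsilon)n})$. The grouping of variables in the proof below is that of P\u{a}tra\c{s}cu and Williams~\cite{PW}.

\begin{theorem}\label{tlower}
Assume SETH, and fix $\epsilon\in(0,1)$ and $c_0>0$. For all sufficiently large $k$, no algorithm decides whether Problem~\eqref{P} has a local minimax point
\begin{enumerate}
\item in time $O(m^{(1-\epsilon)n_y}L^{c_0})$ on all instances with $n_y=k$, or
\item in expected time $O(\kappa^{(1-\epsilon)\nu}L^{c_0})$ on all $\kappa$-smooth instances with $\nu=n_x=k+1$.
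\end{enumerate}
\end{theorem}

\begin{proof}
Take a $q$-CNF formula with $n$ variables and $p=n^{O(1)}$ nonempty clauses, where $p\ge1$ and $k$ divides $n$. Split the variables into $k$ equal groups, each with $d=2^{n/k}$ assignments. For a clause $C$, let $\chi_C(i,j)=1$ if assignment $j$ of group $i$ satisfies $C$, and let $\chi_C(i,j)=0$ otherwise. Given a choice $j(1),\dots,j(k)$, put $n_C=\sum_i\chi_C(i,j(i))$. The choice satisfies the formula exactly when every $n_C\ge1$. Asymptotic notation refers to $n\to\infty$ with $k$ and $q$ fixed.

\textbf{Part 1.} Use outer variables $x_{ij}$, inner variables $y_i$, the objective $f=\frac12\|x\|^2+\sum_i(y_i-\frac12y_i^2)$, and the constraints
\[
y_i+\tfrac12x_{ij}\le0,\qquad\tfrac12(y_1+1)-\chi_C^Tx\le0 .
\]
Denote their multipliers by $\lambda_{ij}$ and $\mu_C$, and take $u=x$.

Consider a local minimizer of $\Phi$, so that $H_\alpha\succeq0$. If $\chi_C(i,j)=1$, the submatrix of $H$ for $(x_{ij},\mu_C)$ is $\left[\begin{smallmatrix}1&1\\1&1/4\end{smallmatrix}\right]$, which is indefinite. Hence $\mu=0$, and stationarity gives $x=\lambda/2$ and $y_i=1-\sum_j\lambda_{ij}$. For $j\neq j'$, the form $H$ has value $-1/2$ on the direction with $\lambda$-part $e_{ij}-e_{ij'}$ and $x$-part half of this. So each group has at most one positive multiplier. It has at least one, since otherwise $y_i=1$ would violate a constraint. Complementarity now gives $\lambda_{ij(i)}=4/3$, $x_{ij(i)}=2/3$ and $y_i=-1/3$. The constraint for $C$ becomes $\frac13-\frac23n_C\le0$, so the formula is satisfied.

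Conversely, a satisfying choice defines a KKT point by these values. All its other constraints are strict, and $H_\alpha$ is block diagonal with blocks $1$ and $\left[\begin{smallmatrix}1&-1/2\\-1/2&1\end{smallmatrix}\right]$. The point is therefore a local minimizer.

Here $m=kd+p$ and $L\le d^2n^{O(1)}$. An algorithm as in statement~1 would decide satisfiability in time $d^{(1-\epsilon)k+2c_0}n^{O(1)}$. For $k>4c_0/\epsilon$ this is $O(2^{(1-\epsilon/2)n})$ for every $q$, contrary to SETH.

\textbf{Part 2.} Let $\tau_j=j/d$, $\theta=1/(npd)$ and $\sigma=\theta/n$. Let $u=(u_0,\dots,u_k)$, and obtain $S$ and $a$ from $I$ and $0$ by adding the noise \eqref{grid}, with $m=kd+p$. Define
\begin{align*}
\Phi={}&\tfrac12u^TSu+a^Tu+\sum_{i,j}\lambda_{ij}\big(\tfrac12\tau_j^2-\tau_ju_i\big)+\frac1{2\sigma}\sum_i(\ell_i-1)^2\\
&+\frac{\theta^2}2\sum_C\big(\chi_C^T\lambda+\mu_C-\tfrac12\big)^2-2\theta u_0\sum_C\mu_C,
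\qquad\text{where }\ell_i=\sum_j\lambda_{ij}.
\end{align*}
Up to a constant this has the form \eqref{Phi}. The instance \eqref{real} is $\kappa$-smooth with $\rho=2$ and $\kappa=4/\sigma=dn^{O(1)}$, and $L\le d^2n^{O(1)}$. We show that for large $n$, whatever the noise, $\Phi$ has a local minimizer exactly when the formula is satisfiable.

Consider a local minimizer. The submatrix of $H$ for $(u_0,\mu_C)$ has determinant $\theta^2(S_{00}-4)<0$, so $\mu=0$. For $j\neq j'$, the form $H$ on the directions $u_i$ and $e_{ij}-e_{ij'}$ has determinant at most $2p\theta^2-d^{-2}<0$. So each group has at most one positive multiplier. Stationarity in $u$ reads
\[
(Su+a)_0=0,\qquad(Su+a)_i=\sum_j\tau_j\lambda_{ij}\quad(i\ge1),
\]
and gives $\|u\|=O(1+\|\ell\|)$. Therefore
\begin{align}\label{gij}
g_{ij}=\frac{\ell_i-1}\sigma+\tfrac12\tau_j^2-\tau_ju_i+\theta^2\sum_C\chi_C(i,j)\big(\chi_C^T\lambda-\tfrac12\big)=\frac{\ell_i-1}\sigma+O(1+\|\ell\|).
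\end{align}
In each group with $\ell_i\ne0$ some $g_{ij}$ vanishes, and it follows that $\|\ell\|=O(1)$. A group with $\ell_i=0$ would then have $g_{ij}<0$. Each group thus has exactly one positive multiplier $\lambda_{ij(i)}$, and
\begin{align}\label{est}
\ell_i=1+O(\sigma),\qquad u_i=\tau_{j(i)}+O(\sigma),\qquad u_0=O(\sigma).
\end{align}
Since $\sigma=o(\theta)$, we obtain
\begin{align}\label{gC}
g_C=\theta^2\big(\chi_C^T\lambda-\tfrac12\big)-2\theta u_0=\theta^2\big(n_C-\tfrac12+o(1)\big).
\end{align}
As $g_C\ge0$, the formula is satisfied.

Conversely, fix a satisfying choice, and set all multipliers other than the $\lambda_{ij(i)}$ to zero. As a function of $(u,\ell)$, $\Phi$ has the Hessian
\[
\begin{bmatrix}I+o(1)&O(1)\\O(1)&\sigma^{-1}I+o(1)\end{bmatrix}\succ0 .
\]
Its stationary point satisfies \eqref{est} and \eqref{gC} by the same calculation. Hence $\ell_i>0$ and $g_C>0$. For $j\ne j(i)$, equation \eqref{gij} gives
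\[
g_{ij}=g_{ij}-g_{ij(i)}=\tfrac12(\tau_j-u_i)^2-\tfrac12(\tau_{j(i)}-u_i)^2+O(p\theta^2)\ge\big(\tfrac12-o(1)\big)d^{-2}>0 .
\]
The point is thus a KKT point with $E=\alpha$ and $H_\alpha\succ0$, and so it is a local minimizer.

Drawing the noise and applying an algorithm as in statement~2 would decide satisfiability in expected time $d^{(1-\epsilon)(k+1)+2c_0}n^{O(1)}$. For $k>(4c_0+2)/\epsilon$ this is $O(2^{(1-\epsilon/2)n})$ for every $q$. Stopping at three times this bound gives a bounded-error algorithm, contrary to SETH.
\end{proof}

\section{An illustrative example}\label{s6}
Let $n_x=1$, $n_y=3$ and $f=\frac14x^2-\frac16\|y\|^2$, with the constraints
\[
x+y_1+1\le0,\qquad x+y_2+1\le0,\qquad-x+y_3+1\le0 .
\]
Then $\Gamma_\emptyset=\frac12$ and
\[
DG^{-1}D^T=\begin{bmatrix}-1&2&-2\\2&-1&-2\\-2&-2&-1\end{bmatrix}.
\]
The algorithm of \cite{RZ} starts at $z=0$, where the three constraints are equally violated. If it selects the first, it moves to $z=(2,-3,0,0)$, where only the second is violated. In the notation of \cite{RZ}, it then finds $d^Tn^+=3$ and $r=2$. Both step lengths are infinite, and it reports that the problem has no solution.

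For Algorithm~\ref{A2} we have $S=\frac12$, $a=0$, $W=(1,1,-1)^T$, $b=e$ and $Q=3I$. There are three nonempty regions:
\[
\begin{array}{c|c|c|c|c}
\beta&\mathcal R_\beta&U(w)&F(w)&S+1-J_\beta^{-1}\\\hline
\{3\}&w\le-5/3&(3w+1)/4&(w+3)/8&1/6\\
\{1,2,3\}&-5/3\le w\le7/3&(3w-1)/6&-(w+1)/4&-1/2\\
\{1,2\}&w\ge7/3&(3w-2)/5&-(w+6)/10&-1/6
\end{array}
\]
The zeros of $F$ are $-3$ and $-1$, and only the first passes \eqref{soc}. The problem therefore has exactly one local minimax point, $z=(-2,0,0,-3)$, and our method returns it. Assumption~1 of \cite{RZ} fails here, because the subproblem with the first two constraints has no local minimax point.

\section{Conclusion}\label{s7}
We have given a dual method for Problem~\eqref{P} that is finite and correct under the sole hypothesis $G_{22}\prec0$. Its running time is polynomial when $n_y$ is fixed, and its smoothed running time is polynomial when $\nu$ is fixed. By Proposition~\ref{pnu}, the second case includes strongly convex-concave problems with a bounded number of constraints involving $x$ and any number of constraints on $y$ alone. Under SETH, the leading terms of both exponents are optimal.

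Two questions remain. The factor $\nu^{3\nu}$ arises from cubes and entrywise noise, and we do not know its best possible form. Also, our bounds assume exact arithmetic and a polynomial-time solver for \eqref{Cw}. The behavior of a floating-point implementation, in which neighboring cubes warm-start a dual active set solver, has yet to be studied.

\begin{thebibliography}{99}
\bibitem{JNJ} C. Jin, P. Netrapalli and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? In \emph{ICML}, 2020.
\bibitem{DZ} Y.-H. Dai and L. Zhang. Optimality conditions for constrained minimax optimization. \emph{CSIAM Trans. Appl. Math.}, 1, 2020.
\bibitem{THZ} I. Tsaknakis, M. Hong and S. Zhang. Minimax problems with coupled linear constraints: computational complexity and duality. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem{RZ} W. Ren and L. Zhang. A dual method for minimax quadratic programming. arXiv:2511.06180, 2025.
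\bibitem{GI} D. Goldfarb and A. Idnani. A numerically stable dual method for solving strictly convex quadratic programs. \emph{Math. Program.}, 27, 1983.
\bibitem{CSZ} S. Cipolla, O. Stein and A. Zemkoho. A single loop method for quadratic minmax optimization. arXiv:2608.17830, 2026.
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.}, 20, 1980.
\bibitem{PV} P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{J. Global Optim.}, 1, 1991.
\bibitem{CX} Y. Chen and Y. Xia. Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731, 2026.
\bibitem{AZ} A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. \emph{Math. Program.}, 195, 2022.
\bibitem{KPP} A. Kontogiannis, A. Pagourtzis and I. Panageas. The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880, 2026.
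\bibitem{HPRS} W. W. Hager, P. M. Pardalos, I. M. Roussos and H. D. Sahinoglou. Active constraints, indefinite quadratic test problems, and complexity. \emph{J. Optim. Theory Appl.}, 68, 1991.
\bibitem{V} S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Program.}, 57, 1992.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.
\bibitem{KN} J. A. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. In \emph{FOCS}, 2007.
\bibitem{H} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem{FW} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.
\bibitem{Maj} A. Majthay. Optimality conditions for quadratic programming. \emph{Math. Program.}, 1, 1971.
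\bibitem{Con} L. Contesse. Une caract\'erisation compl\`ete des minima locaux en programmation quadratique. \emph{Numer. Math.}, 34, 1980.
\bibitem{CHL} R. W. Cottle, G. J. Habetler and C. E. Lemke. On classes of copositive matrices. \emph{Linear Algebra Appl.}, 3, 1970.
\bibitem{Min} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.
\bibitem{BMDP} A. Bemporad, M. Morari, V. Dua and E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. \emph{Automatica}, 38, 2002.
\bibitem{Sch} A. Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62, 2001.
\bibitem{PW} M. P\u{a}tra\c{s}cu and R. Williams. On the possibility of faster SAT algorithms. In \emph{SODA}, 2010.
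\end{thebibliography}
\end{document}
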